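# The value of knowing a reserve of monotonicity: deterministic complexity bounds for semi-coercive variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider variational inequalities in an infinite-dimensional Hilbert space. The operator is the sum of a maximal monotone part, accessed by proximal steps with a fixed parameter, and a monotone $L$-Lipschitz part. It is strongly monotone with modulus $\mu$ modulo a subspace $V$ of dimension $d\ge1$. Let $\kappa=L/\mu$, or $\kappa=\sqrt{L/\mu}$ for convex minimization. For deterministic methods, $\kappa\ge16$ and relative residuals $\epsilon\le(d\kappa)^{-5}$, we prove the following. If $V$ is known, the optimal number of oracle calls has the order $(d+\kappa)\ln(1/\epsilon)$. If $V$ is unknown, the order $d\kappa\ln(1/\epsilon)$ is necessary, even for affine operators. The second bound is attained if $\kappa\ge d\ln(1/\epsilon)$, and up to one factor $\ln(1/\epsilon)$ otherwise.

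**Keywords:** variational inequalities, monotone operators, regularization on a subspace, inscribed ellipsoids, oracle complexity

## 1. Introduction

Let $X$ be a real infinite-dimensional Hilbert space, identified with its dual. We study the problem

$$(P)\qquad\text{find }x^*\in X\text{ such that }0\in\mathcal Q(x^*),\qquad\mathcal Q=\mathcal A+\mathcal C,$$

where $\mathcal A$ is maximal monotone and $\mathcal C:X\to X$ is monotone and $L$-Lipschitz. A variational inequality on a closed convex set takes this form when the normality operator of the set is included in $\mathcal A$.

The proximal point method of Martinet (1970) and Rockafellar (1976) regularizes (P) equally in all directions. Kaplan and Tichatschke (1997, 2002) observed that less is often enough. Suppose that $\mathcal Q-\mathcal B$ is monotone for a symmetric linear operator $\mathcal B\succeq0$, which they call a *reserve of monotonicity*. Then one need only regularize where $\mathcal B$ degenerates. The model case is that of a semi-coercive operator:

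$$\langle q-q',x-x'\rangle\ge\mu\,\mathrm{dist}^2(x-x',V)\qquad\forall q\in\mathcal Q(x),\ q'\in\mathcal Q(x'),\tag{1}$$

with a subspace $V$ of finite dimension $d$. In contact problems of elasticity, $V$ consists of the rigid motions of the bodies.

Kaplan and Tichatschke (2002) proved weak convergence of methods built on $\mathcal B$ and predicted a considerable gain in speed. This raises two questions. How fast can (P) be solved when the reserve is used in the best possible way? And must the reserve be built into the method, or would a good general method profit from it automatically?

We answer both questions under (1), counting the evaluations of $\mathcal C$ and of one fixed resolvent of $\mathcal A$ made by deterministic methods. A method is *informed* if it is given $V$, and *blind* if it is given only the numerical parameters. Let $N_{\rm inf}$ and $N_{\rm bl}$ be the corresponding optimal worst-case counts for reaching the relative residual $\epsilon$. Put $\Lambda=\ln(1/\epsilon)$, and let $\kappa=L/\mu$ in general and $\kappa=\sqrt{L/\mu}$ for minimization problems. For $d\ge1$, $\kappa\ge16$ and $\epsilon\le(d\kappa)^{-5}$ we prove, with absolute constants,

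$$N_{\rm inf}\asymp(d+\kappa)\Lambda,\tag{2}$$

$$d\kappa\Lambda\ \lesssim\ N_{\rm bl}\ \lesssim\ d\Lambda\,\min\{\kappa+d\Lambda,\ \kappa\Lambda\}.\tag{3}$$

Thus, knowing the reserve turns a product into a sum and saves a factor of order at least $\min\{d,\kappa\}$. In the worst case, no deterministic adaptive strategy can recover this saving. For $\kappa\ge d\Lambda$ the two sides of (3) agree, and the gain has exactly the order $d$. For smaller $\kappa$ a gap of at most a factor $\Lambda$ remains in (3).

For symmetric linear systems, upper bounds of both types are familiar. Small isolated eigenvalues enter the conjugate gradient estimates of Axelsson and Lindskog (1986) multiplicatively, and deflation (Nicolaides, 1987) removes them when their eigenspace is known.

For nonlinear minimization, Gladin, Alkousa and Gasnikov (2021) nest an accelerated method inside a cutting-plane method. With $V$ known, they need $d\kappa$ gradients up to logarithms, under the weaker assumption of strong convexity along $V^\perp$. Fomin and Gasnikov (2026) dispense with accurate inner solves for saddle-point problems with a low-dimensional block. Related cutting-plane constructions appear in Gladin (2026), Loginov et al. (2026) and arXiv:2612.37288. For $d=0$ the order $\kappa\Lambda$ is known; see Nemirovski and Yudin (1983) and Park and Ryu (2022).

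Relative to this work, the present paper contributes

- the additive bound (2), with a single logarithm, for nonlinear and multi-valued operators, including its accelerated form for minimization;
- a lower bound showing that no blind deterministic method attains it;
- blind methods that converge linearly for nonlinear problems, at the optimal or almost optimal rate.

Section 2 fixes the assumptions and the basic proximal step. Section 3 treats the auxiliary ellipsoid problems, and Section 4 proves the upper bounds. The lower bounds are proved in Section 5, with one construction deferred to the Appendix.

## 2. Assumptions and the basic proximal step

We write $P_Y$ for the orthoprojector onto a subspace $Y$, and $P=I-P_V$. Further, $\|x\|_D^2=\langle Dx,x\rangle$ and $(u\otimes v)x=\langle v,x\rangle u$. All constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

ASSUMPTION 1 (on Problem (P)):

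- (A1) *$\mathcal A$ is maximal monotone, and $\mathcal C:X\to X$ is monotone and $L$-Lipschitz;*
- (A2) *(P) has a solution $x^*$ with $\|x^*\|\le R$;*
- (A3) *for some subspace $V$ of dimension $d$, either*
  - *(i) (general case) relation (1) holds, and we put $\kappa=L/\mu$; or*
  - *(ii) (potential case) $\mathcal C=\nabla f$ and $\mathcal A=\partial\varphi$ with $\varphi$ proper, convex and lsc, the functional $f+\varphi-\frac\mu2\|P\cdot\|^2$ is convex, and we put $\kappa=\sqrt{L/\mu}$;*
- (A4) *$d\ge1$, $\kappa\ge16$ and $0<\epsilon\le(d\kappa)^{-5}$.*

An *oracle call* at $w\in X$ returns $\mathcal C(w)$ and $J(w)=(I+\frac1{4L}\mathcal A)^{-1}w$. In the potential case it also returns $f(w)$ and $\varphi(J(w))$.

A method is a deterministic rule that chooses the calls and the output from the previous answers. It knows $L,R,\mu,d,\epsilon$, and an informed method also knows $V$. For every admissible problem it must return an *$\epsilon$-solution*, that is, a point $\hat x$ with $\mathrm{dist}(0,\mathcal Q(\hat x))\le\epsilon LR$. Only oracle calls are counted.

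REMARK 1 *The pair $(d,\mu)$ can often be chosen. Let $X=L^2(\Omega)$ with a smooth bounded domain $\Omega\subset\mathbb R^p$, and let $\mathcal A=-\delta\Delta$ with Neumann conditions. If $V$ is spanned by the first $d$ eigenfunctions, Weyl's law gives (1) with $\mu$ of order $\delta d^{2/p}$. For small $\delta$, the best choice of $d$ in the general case makes $d+\kappa$ of order $(L/\delta)^{p/(p+2)}$. For $p\ge2$, the product $d\kappa$ has order at least $L/\delta$ for every $d$.*

Replacing $\mathcal Q(x)$ by $\mathcal Q(Rx)/(LR)$, we assume from now on that $L=R=1$. Then $\epsilon\le\mu\le1/16$ and $\ln d\le\Lambda$.

Given $\bar x\in X$ and a symmetric operator $W$ with $0\preceq W\preceq I$, put

$$\widetilde{\mathcal C}=\mathcal C+W(\cdot-\bar x),\qquad\widetilde{\mathcal Q}=\mathcal A+\widetilde{\mathcal C},\qquad\widetilde F=f+\varphi+\tfrac12\|\cdot-\bar x\|_W^2,$$

the last in the potential case only. We use the step of Tseng (2000); see also Solodov and Svaiter (1999).

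**Basic step** from $y\in X$ (three oracle calls):

$$z=J\big(y-\tfrac14\widetilde{\mathcal C}(y)\big),\qquad g=4(y-z)+\widetilde{\mathcal C}(z)-\widetilde{\mathcal C}(y)\in\widetilde{\mathcal Q}(z).$$

Squaring the inequality $\|g-4(y-z)\|\le2\|y-z\|$ gives

$$\langle g,y-z\rangle\ge\tfrac18\|g\|^2+\tfrac32\|y-z\|^2.\tag{4}$$

The step from $y=0$ satisfies

$$\|z\|\le\|g\|\le10\,b,\qquad b:=1+\|\bar x\|.\tag{5}$$

The first inequality follows from (4). For the second, $W(x^*-\bar x)\in\widetilde{\mathcal Q}(x^*)$ has norm at most $b$, so monotonicity yields $-\langle g,z\rangle\le\|g\|+b(\|z\|+1)$. Together with (4) this gives $\frac18\|g\|^2-\|g\|\le b+b^2/6$, and hence (5).

Throughout, $t=\epsilon/4$. We shall use the implication

$$W=tI,\ \ \bar x=0,\ \ \|g\|\le t\quad\Longrightarrow\quad z\text{ is an }\epsilon\text{-solution}.\tag{6}$$

Indeed, $\langle g-tx^*,z-x^*\rangle\ge t\|z-x^*\|^2$ gives $\|z\|\le3$, so $g-tz\in\mathcal Q(z)$ has norm at most $4t$.

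## 3. The auxiliary ellipsoid problems

For a symmetric positive definite $A$ such that $A-I$ has finite rank, let

$$\psi(A)=\mathrm{tr}(A-I)-\ln\det A\ \ge0.$$

Let $A_Y$ denote the compression of $A$ to $Y$. For finite-dimensional $Y$, Fischer's inequality $\det A\le\det A_Y\det A_{Y^\perp}$ implies

$$\psi(A_Y)\le\psi(A).\tag{7}$$

Fix $p\in X$ and $\gamma>0$. A *pair* $(m,\Sigma)$ consists of a centre $m\in X$ and a symmetric positive definite $\Sigma$ such that $\Sigma-\gamma^2I$ has finite rank. The pair *satisfies* an affine function $l(x)=b-\langle a,x\rangle$ if $l(m)\ge\|a\|_\Sigma$. This means that the ellipsoid $\{m+\Sigma^{1/2}u:\|u\|\le1\}$ lies in $\{l\ge0\}$. The auxiliary problem is to minimize

$$\Phi_{p,\gamma}(m,\Sigma)=\gamma^{-2}\|m-p\|^2+\psi(\gamma^{-2}\Sigma)$$

over the pairs satisfying a finite list of affine functions.

By (7), this problem reduces to the span of $p$ and the vectors $a$ of the list. There it is a strictly convex program in $(m,\Sigma^{1/2})$ with compact level sets. If it is feasible, we call its solution the *optimal pair*.

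The objective and the constraints are of the kind used by Crammer, Dredze and Pereira (2008). The next proof adapts the volume argument of Tarasov, Khachiyan and Erlikh (1988) to the penalized objective.

LEMMA 1 *Let $(m,\Sigma)$ be optimal for a list, and let $l(x)=b-\langle a,x\rangle$ with $a\ne0$ and $l(m)\le0$. If $(m',\Sigma')$ satisfies both the list and $l$, then*

$$\Phi_{p,\gamma}(m',\Sigma')\ge\Phi_{p,\gamma}(m,\Sigma)+\tfrac15.$$

*Proof.* We may take $p=0$ and $\gamma=1$. We work in a finite-dimensional subspace containing all vectors involved and the ranges of $\Sigma-I$ and $\Sigma'-I$. Choose a basis $\{f_i\}$ with $\Sigma=\sum f_i\otimes f_i$ and $\Sigma'=\sum\alpha_i^2f_i\otimes f_i$, where $\alpha_i>0$. Put

$$\bar m=\frac{m+m'}2,\quad u=\frac{m-m'}2,\quad\Sigma_1=\sum\frac{(1+\alpha_i)^2}4f_i\otimes f_i,\quad\Sigma_2=\sum\alpha_if_i\otimes f_i.$$

The pair $(\bar m,\Sigma_1)$ satisfies the list by the triangle inequality. So does $(\bar m,\Sigma_2+u\otimes u)$: for a member $l_0=b_0-\langle a_0,\cdot\rangle$ of the list we have $l_0(\bar m)\ge0$ and

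$$l_0(\bar m)^2-\langle a_0,u\rangle^2=l_0(m)\,l_0(m')\ge\|a_0\|_\Sigma\|a_0\|_{\Sigma'}\ge\|a_0\|_{\Sigma_2}^2.$$

The traces of $\Sigma_1$ and $\Sigma_2$ are at most $\frac12\mathrm{tr}(\Sigma+\Sigma')$. Moreover, $(\det\Sigma_2)^2=\det\Sigma\det\Sigma'$ and $\|\bar m\|^2+\|u\|^2=\frac12(\|m\|^2+\|m'\|^2)$. Write $\Phi$ and $\Phi'$ for the two values in the statement. Comparing the optimal pair with the two new pairs gives

$$\Phi\le\frac{\Phi+\Phi'}2-\ln\max\Big\{\prod_i\frac{(1+\alpha_i)^2}{4\alpha_i},\ 1+\|u\|^2_{\Sigma_2^{-1}}\Big\}.$$

If some $\alpha_i\le\frac12$, the product is at least $\frac98$. Otherwise $\Sigma'\succeq\frac12\Sigma_2$, and

$$2\langle a,u\rangle=l(m')-l(m)\ge\|a\|_{\Sigma'}\ge\|a\|_{\Sigma_2}/\sqrt2$$

yields $\|u\|^2_{\Sigma_2^{-1}}\ge\frac18$. In both cases $\Phi'-\Phi\ge2\ln\frac98>\frac15$. ∎

Let $V_0$ be a subspace of finite dimension $d_0\ge0$, and let $P_0=I-P_{V_0}$. The following estimate allows us to change the scale $\gamma$ without discarding earlier cuts.

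LEMMA 2 *For $0<\lambda\le1$,*

$$\psi(\lambda A+(1-\lambda)P_0)\le\psi(A)+d_0\ln(1/\lambda).$$

*Proof.* Let $A'$ be the Schur complement of $A_{V_0}$ in $A$. By concavity of the logarithm,

$$\det(\lambda A+(1-\lambda)P_0)=\lambda^{d_0}\det A_{V_0}\,\det(\lambda A'+(1-\lambda)I)\ge\lambda^{d_0}(\det A_{V_0})^{1-\lambda}(\det A)^\lambda.$$

Therefore the left-hand side of the claim is at most

$$\lambda\psi(A)+(1-\lambda)(-d_0-\ln\det A_{V_0})+d_0\ln(1/\lambda).$$

Finally, $-d_0-\ln\det A_{V_0}\le\psi(A_{V_0})\le\psi(A)$. ∎

Now let $G$ be symmetric and positive definite, with $G\preceq I$ and $G=I$ on $V_0^\perp$. Fix $n\ge\max\{1,d_0\}$ and a function $\sigma_0:X\to\mathbb R$. At step $k\ge1$, the scheme below proposes a point $v_k$. It then receives a vector $a_k$, a number $\beta_k\ge0$ and a function $\sigma_k$.

ASSUMPTION 2 (on the data received):

- (B1) *each $\sigma_k+\|\cdot\|^2$, $k\ge0$, is a minimum of finitely many continuous affine functions;*
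- (B2) *$\sigma_k\le\sigma_{k-1}-\beta_k/n$;*
- (B3) *$\sigma_k(x)+\frac1n\|Ga_k\|^2\le l_k(x):=\langle a_k,v_k-x\rangle+\beta_k$ for all $x$.*

Let $p_k$ be the maximizer of $\sigma_k$. The scheme runs as long as $\sigma_k(p_k)>0$, and we then put $r_k=\sqrt{\sigma_k(p_k)}$. By B1, $\sigma_k(x)\le r_k^2-\|x-p_k\|^2$. In view of B2, the $r_k$ do not increase, and

$$\|p_i-p_k\|\le r_k\qquad\text{whenever }i\ge k\text{ and }\sigma_i(p_i)>0.\tag{8}$$

**Ellipsoid scheme.** The indices are grouped into stages, the first of which is opened by the index $0$. A stage opened by $k_0$ has the parameters

$$p=p_{k_0},\qquad\rho=r_{k_0},\qquad\gamma=\rho/(3\sqrt n),$$

and consists of all $k\ge k_0$ with $r_k>\rho/2$. The next index opens the next stage. For $k$ in the stage, $v_{k+1}$ is the centre of the optimal pair for $\Phi_{p,\gamma}$ and the list $\{l_i-\rho^2/16:1\le i\le k\}$.

LEMMA 3 *Under B1–B3 the scheme is well defined. If $\sigma_K(p_K)>0$, then*

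$$K=O\big(n\ln(2r_0/r_K)+\ln\det G^{-1}\big).$$

*Proof.* For $k$ in a stage and $1\le i\le k$, conditions B2 and B3 give

$$l_i(p_k)\ge\frac{\rho^2}4+\frac1n\|Ga_i\|^2\ge\frac{\rho^2}8+2\gamma\|Ga_i\|.\tag{9}$$

Hence the pair $(p_k,\gamma^2G^2)$ is feasible. By (8), the optimal value $\omega_k$ at the index $k$ satisfies

$$0\le\omega_k\le9n+2\ln\det G^{-1}.\tag{10}$$

Suppose first that $k-1$ and $k$ lie in the same stage. Then $\omega_k\ge\omega_{k-1}$. If $\beta_k\le\rho^2/16$, then $a_k\ne0$ by (9), and Lemma 1 gives $\omega_k\ge\omega_{k-1}+\frac15$. By B2, the alternative $\beta_k>\rho^2/16$ occurs at most $16n$ times in the stage.

Suppose next that $k$ opens a stage with parameters $p',\rho',\gamma'$ and optimal pair $(m',\Sigma')$. Let $p,\rho,\gamma$ belong to the index $k-1$, and put

$$\lambda=\Big(\frac{\gamma'}{2\gamma}\Big)^2,\qquad m=\frac{m'+p_{k-1}}2,\qquad\Sigma=\frac14\Sigma'+(1-\lambda)\gamma^2P_0.$$

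For $i\le k-1$, inequality (9) and $\|Ga_i\|\ge\|P_0a_i\|$ give

$$l_i(m)-\frac{\rho^2}{16}\ge\frac12\|a_i\|_{\Sigma'}+\gamma\|Ga_i\|\ge\|a_i\|_\Sigma.$$

So $(m,\Sigma)$ is feasible at the index $k-1$. By (8), $\|m-p\|\le\frac12\|m'-p'\|+\rho$. Also, $\gamma^{-2}\Sigma=\lambda\gamma'^{-2}\Sigma'+(1-\lambda)P_0$. Lemma 2 now yields

$$\omega_{k-1}\le\omega_k+18n+2d_0\ln(2\rho/\rho').$$

Up to the index $K$ there are at most $\log_2(r_0/r_K)$ changes of stage, and the terms $\ln(2\rho/\rho')$ sum to at most $2\ln(r_0/r_K)$. Summing the increments of $\omega_k$ and using (10) proves the claim. ∎

## 4. Convergence analysis

A *bundle* is a finite non-empty family of triples $(z_i,g_i,F_i)$ produced by basic steps for one operator $\widetilde{\mathcal Q}$. Here $F_i=\widetilde F(z_i)$ in the potential case and $F_i=0$ in the general case. Let $\bar F=\min_iF_i$, and let $\bar z$ be a point $z_i$ at which this minimum is attained.

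For a bounded symmetric $D\succeq\lambda I$ with $0<\lambda\le1$, define the *gap*

$$\Gamma_D=\max_x\min_i\Big\{e_i(x)-\tfrac12\|x-z_i\|_D^2\Big\},\qquad e_i(x)=\bar F-F_i+\langle g_i,z_i-x\rangle.\tag{11}$$

Quadratic models of this kind were used by Bubeck, Lee and Singh (2015) and by Drusvyatskiy, Fazel and Roy (2018). Every bundle will be started with the step from $y=0$. By (5), its initial gap is at most $50(1+\|\bar x\|)^2/\lambda$.

Put

$$\Delta_{ij}=\begin{cases}\langle g_i-g_j,z_i-z_j\rangle&\text{in the general case,}\\F_i-F_j-\langle g_j,z_i-z_j\rangle&\text{in the potential case.}\end{cases}$$

The bundle is *$D$-consistent* if $\Delta_{ij}\ge\|z_i-z_j\|_D^2$ for all $i,j$. This can be tested without knowing $V$. By A3, we always have $\Delta_{ij}\ge\frac12\|z_i-z_j\|^2_{\mu P+W}$. A failed test therefore supplies a vector $u=z_i-z_j$ with

$$\mu\|Pu\|^2+\|u\|_W^2<2\|u\|_D^2.\tag{12}$$

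The *closing step* is the basic step from the maximizer in (11) in the general case, and from $\bar z$ in the potential case.

LEMMA 4 *Let a bundle be $D$-consistent, with gap $\Gamma_D$.*

*(i) If $\frac12D\preceq D'\preceq D$, then $\Gamma_{D'}\le4\Gamma_D$.*

*(ii) If the bundle remains $D$-consistent when the result $(z,g)$ of the closing step is added, then $\|g\|^2\le128\,\Gamma_D/\lambda$.*

*Proof.* Every $D$-consistent bundle admits a point $\tilde x$ with

$$e_i(\tilde x)\ge\|\tilde x-z_i\|_D^2\qquad\forall i.\tag{13}$$

In the potential case, take $\tilde x=\bar z$. In the general case, the pairs $(z_i,g_i-Dz_i)$ form a monotone set, which we extend to a maximal monotone operator $\mathcal M$. By the theorem of Minty (1962), the maximal and strongly monotone operator $\mathcal M+D$ has a zero. This zero satisfies (13).

(i) Let $x'$ attain $\Gamma_{D'}$, and put $x=\frac14x'+\frac34\tilde x$. Since $e_i$ is affine,

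$$e_i(x)\ge\tfrac14\Gamma_{D'}+\tfrac1{16}\|x'-z_i\|_D^2+\tfrac34\|\tilde x-z_i\|_D^2\ge\tfrac14\Gamma_{D'}+\tfrac12\|x-z_i\|_D^2.$$

(ii) In the general case, take $\tilde x$ for the enlarged bundle, and let $y$ be the maximizer in (11) for the original one. The function maximized there is non-negative at $\tilde x$, so strong concavity gives $\frac12\|y-\tilde x\|_D^2\le\Gamma_D$. By (4) and (13), $\frac18\|g\|^2\le\langle g,y-\tilde x\rangle$. Hence $\|g\|\le8\sqrt{2\Gamma_D/\lambda}$.

In the potential case, (4), convexity and consistency give

$$\tfrac18\|g\|^2\le\langle g,\bar z-z\rangle\le\bar F-\widetilde F(z)\le\min_i\{e_i(z)-\|z-z_i\|_D^2\}\le\Gamma_D.\qquad∎$$

Let $G$ and $d_0$ be as in Section 3, and put

$$D=\frac\mu{16}G^2,\qquad s=\frac{32}\mu,\qquad\tau=\mu\kappa,\qquad n=d_0+256\kappa.$$

Thus $\tau=1$ in the general case and $\tau=1/\kappa$ in the potential case.

**Regular steps.** Starting from any bundle, run the ellipsoid scheme with

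$$\sigma_k(Gx)=s\min_i\big\{e_i(x)-\tfrac12\|x-z_i\|_D^2\big\},$$

formed from the bundle after $k$ steps. When $v_k$ is proposed, make the basic step from

$$y_k=(1-\tau)\bar z_{k-1}+\tau G^{-1}v_k.$$

Add its result $(z_k,g_k,F_k)$ to the bundle, and return

$$a_k=sG^{-1}g_k,\qquad\beta_k=s(\bar F_{k-1}-\bar F_k)/\tau.$$

LEMMA 5 *If $K$ regular steps change the gap from $\Gamma^0$ to $\Gamma>0$, then*

$$K=O\big((d_0+\kappa)\ln(2\Gamma^0/\Gamma)+\ln\det G^{-1}\big).$$

*Consistency is not required.*

*Proof.* Condition B1 holds because $\frac s2\|x\|_D^2=\|Gx\|^2$. Condition B2 holds because $\sigma_k\le\sigma_{k-1}-\tau\beta_k$ and $\tau\ge1/n$. For B3, take the inner product of $g_k$ with the identity

$$\tau(G^{-1}v_k-x)=(y_k-z_k)+\tau(z_k-x)+(1-\tau)(z_k-\bar z_{k-1}).$$

The first term is estimated by (4), and $\langle g_k,z_k-x\rangle\ge e_k(x)$. The last term vanishes in the general case. In the potential case, $\langle g_k,z_k-\bar z_{k-1}\rangle\ge F_k-\bar F_{k-1}\ge\bar F_k-\bar F_{k-1}$. Multiplying by $s/\tau$, we obtain

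$$\langle a_k,v_k-Gx\rangle\ge\frac{\|Ga_k\|^2}{256\kappa}+\sigma_k(Gx)-\beta_k.$$

So B3 holds, and Lemma 3 applies. ∎

THEOREM 1 *Under A1–A4, in both the general and the potential case, $N_{\rm inf}=O((d+\kappa)\Lambda)$.*

*Proof.* Take $W=tI$, $\bar x=0$, $V_0=V$ and $G=P+\sqrt t\,P_V$. Then $2D\preceq\mu P+W$, so every bundle is $D$-consistent. Moreover, $D\succeq\lambda I$ with $\lambda=\mu t/16$.

Make regular steps until the gap, which is initially at most $50/\lambda$, does not exceed $\lambda t^2/128$. By Lemma 5 this takes $O((d+\kappa)\Lambda)$ steps. By Lemma 4(ii), the closing step has $\|g\|\le t$, and (6) applies. ∎

The blind methods below guess a reserve and learn from each failed consistency test. Extracting a direction from a failed hypothesis in this way follows Carmon, Duchi, Hinder and Sidford (2017). The first method weakens its guess by space dilations in the sense of Shor (1985). The second performs the regularization on a subspace of Kaplan and Tichatschke, with a subspace that it finds itself.

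THEOREM 2 *Under A1–A4, in both the general and the potential case,*

$$N_{\rm bl}=O\big(d\Lambda\min\{\kappa+d\Lambda,\ \kappa\Lambda\}\big).$$

*Proof.* **(a) The bound $d\Lambda(\kappa+d\Lambda)$.** Take $W=tI$ and $\bar x=0$, and put

$$K_*=4d\ln(4/t),\qquad\lambda=\frac{\mu}{16(1+K_*/t)},\qquad\Gamma_*=\frac{\lambda t^2}{128}.$$

Start with $D=\frac\mu{16}I$. Make regular steps while the gap exceeds $\Gamma_*$, and then make the closing step. Test $D$-consistency after every step. If the closing step passes the test, stop. If any step fails it, discard the newest triple, take $u$ from (12), and update

$$D^{-1}\leftarrow D^{-1}+\frac{u\otimes u}{\|u\|_D^2}.$$

Then begin a new *epoch*, restarting the ellipsoid scheme from the retained bundle. The updated operator lies between $\frac12D$ and $D$, so the retained bundle stays consistent.

After $K$ updates, $D^{-1}=\frac{16}\mu(I+E)$, where $E\succeq0$ has rank at most $K$ and $\det(I+E)=2^K$. By (12),

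$$\mu\,\mathrm{tr}(PEP)+t\,\mathrm{tr}E\le\mu K/8.$$

Fischer's inequality and the inequality of arithmetic and geometric means give

$$K\ln2\le d\ln\Big(1+\frac K{td}\Big)+\frac K8\le d\ln\frac4t+\frac K4+\frac K8.$$

Hence $K\le K_*$ and $D\succeq\lambda I$ throughout. In each epoch, $G=(I+E)^{-1/2}$ has $d_0\le K_*$ and $\ln\det G^{-1}\le K_*$.

Let $\Gamma_i^+$ and $\Gamma_i^-$ be the gaps of the retained bundle at the start and at the end of epoch $i$, each replaced by $\Gamma_*$ if it is smaller. Apply Lemma 5 to all but the last two steps of the epoch. It shows that the epoch has

$$O\big((K_*+\kappa)\ln(2\Gamma_i^+/\Gamma_i^-)\big)$$

steps. By Lemma 4(i), $\Gamma_{i+1}^+\le4\Gamma_i^-$, so the logarithms sum to $O(K_*+\Lambda)$. The method therefore stops after $O(d\Lambda(\kappa+d\Lambda))$ steps. Its last point is an $\epsilon$-solution by Lemma 4(ii) and (6).

**(b) The bound $d\kappa\Lambda^2$.** We maintain a subspace $Z$, initially $\{0\}$, and a list of affine functions with gradients in $Z$, initially empty.

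In each round, let $\bar x$ be the centre of the optimal pair for $\Phi_{0,1}$ and this list, and put

$$W=\mu P_Z,\qquad D=\frac\mu{16}I,\qquad\eta=\frac{\epsilon^2}{1500(1+\|\bar x\|)}.$$

Start a new bundle, with first result $(z_0,g_0)$. Make regular steps until the gap is at most $\mu\eta^2/2048$. Then make the closing step, with result $(z,g)$, and test $D$-consistency.

*If the test fails*, (12) provides a unit vector $u$ with $\|Pu\|^2+\|P_Zu\|^2<\frac18$. The vector $u'=u-P_Zu$ satisfies

$$\|u'\|\le1,\qquad\|P_Vu'\|\ge\sqrt{7/8}-\sqrt{1/8}>\tfrac12.$$

Adjoin $u'/\|u'\|$ to $Z$. The adjoined vectors are orthonormal, so the squared norms of their projections onto $V$ sum to at most $d$. Hence $\dim Z\le4d$ at all times.

*If the test is passed*, then $\|g\|\le\eta$ by Lemma 4(ii). Put $a=P_Z(\bar x-z)$, so that $g+\mu a\in\mathcal Q(z)$. If $\|g+\mu a\|\le\epsilon$, stop and return $z$. Otherwise $\mu\|a\|\ge\epsilon/2$, and we append $l(x)=\langle a,\bar x-x\rangle$ to the list.

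In the latter case, consistency gives $\mu\|z-z_0\|\le16\|g-g_0\|$. Together with (5), this yields

$$\mu\|z-x^*\|\le17(1+\|g_0\|)\le187(1+\|\bar x\|).$$

Since $\langle g+\mu a,z-x^*\rangle\ge0$, it follows that

$$l(x^*)\ge\|a\|^2-\frac\eta\mu\|z-x^*\|\ge\|a\|^2-\frac{\epsilon^2}{8\mu^2}\ge\frac12\|a\|^2\ge\epsilon\|a\|.$$

Consequently, the pair $(x^*,\epsilon^2P_Z+I-P_Z)$ always satisfies the list, and the optimal value never exceeds $1+8d\Lambda$. By Lemma 1, only $O(d\Lambda)$ functions are appended, so there are $O(d\Lambda)$ rounds. Moreover, $\|\bar x\|^2\le1+8d\Lambda$. By Lemma 5 with $d_0=0$, each round takes $O(\kappa\Lambda)$ steps. ∎

## 5. Lower complexity bounds

All hard problems will come from operators $\mathcal T:X\to X$ that have a zero in the unit ball and satisfy

$$\langle\mathcal Tw-\mathcal Tw',w-w'\rangle\ge\max\big\{\|\mathcal Tw-\mathcal Tw'\|^2,\ 4\mu\|P(w-w')\|^2\big\}.\tag{14}$$

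In the potential case, $\mathcal T=\nabla\Psi$ for a convex functional $\Psi$.

LEMMA 6 *Such an operator defines one problem satisfying A1–A3 with $\mathcal A=0$, and another with $\mathcal C=0$. In both, a call at $w$ reveals only $\mathcal Tw$ and, in the potential case, $\Psi(w)$. Every $\epsilon$-solution $\hat x$ satisfies $\|\mathcal T\hat x\|\le\epsilon$.*

*Proof.* For the first problem, take $\mathcal C=\mathcal T$.

For the second, note that $J=I-\frac14\mathcal T$ is a bijection with Lipschitz inverse, and put $\mathcal A=\mathcal T\circ J^{-1}$. Write $q=\mathcal Tw-\mathcal Tw'$. By (14),

$$\langle q,Jw-Jw'\rangle\ge\tfrac14\|q\|^2+2\mu\|P(w-w')\|^2\ge\mu\|P(Jw-Jw')\|^2.$$

Thus $\mathcal A$ is continuous, satisfies (1), and has the resolvent $J$ and the same zeros as $\mathcal T$. Since $\mathcal T$ is the Yosida approximation of $\mathcal A$, we have $\|\mathcal Tx\|\le\|\mathcal Ax\|$.

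If $\mathcal T=\nabla\Psi$, then $\mathcal A=\nabla\varphi$ for $\varphi(z)=\max_u\{\Psi(z+u)-2\|u\|^2\}$, and $\varphi(Jw)=\Psi(w)-\frac18\|\mathcal Tw\|^2$. ∎

The next statement is the standard resisting-oracle argument of Nemirovski and Yudin (1983).

LEMMA 7 *Let a matrix $M$ and a vector $h\ne0$ be given in a basis $e_0,\dots,e_N$. Suppose that $Mh\in\mathbb Re_0$ and $Me_k\in\mathrm{span}\{e_0,\dots,e_{k+1}\}$ for $k<N$. When the $e_k$ are realized as orthonormal vectors of $X$, extend $M$ by $\frac12I$ on their orthogonal complement and put*

$$\mathcal Tx=M(x-h/\|h\|).$$

*For any method making at most $N$ calls, the $e_k$ can be chosen so that its output is orthogonal to $e_N$.*

*Proof.* We may assume that exactly $N$ calls $w_1,\dots,w_N$ are made. Denote the output by $w_{N+1}$. When $w_k$ is submitted, choose $e_{k-1}$ orthogonal to $w_1,\dots,w_k$ and to $e_0,\dots,e_{k-2}$. Then $\mathcal Tw_k$ does not depend on later choices. If $M$ is symmetric, neither does the value of the quadratic potential at $w_k$. ∎

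Put $\varrho=1-8/\kappa\ge\frac12$, so that $\varrho^{-1}\le e^{16/\kappa}$. Let $S$ be the shift with $Se_k=e_{k+1}$ for $k<N$ and $Se_N=0$.

In the classical hard problem the solution decays like $\varrho^k$. The following construction lets it decay and then grow back $d$ times. Each repetition costs only one dimension of $V$.

Fix an integer $m\ge1$ and put

$$N=2md,\qquad h_k=\varrho^{-\mathrm{dist}(k,\,2m\mathbb Z)}\quad(0\le k\le N).$$

This profile has peaks at $k_i=(2i-1)m$, $i=1,\dots,d$. Let

$$I_i=\{k_i-m+1,\dots,k_i\},\qquad I_i'=\{k_i,\dots,k_i+m-1\}.$$

Let $a_i$ and $b_i$ be the restrictions of $h$ to $I_i$ and $I_i'$, normalized to unit length. The two restrictions have equal norms. For $1\le k\le N$, put

$$\delta_k(x)=\begin{cases}x_{k-1}-\varrho x_k&\text{if }k\in\bigcup_iI_i,\\x_k-\varrho x_{k-1}&\text{otherwise,}\end{cases}$$

so that $\delta_k(h)=0$. Define a symmetric matrix $H$ by $\langle Hx,x\rangle=x_0^2+\sum_k\delta_k(x)^2$, and put

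$$B=I-\varrho S-(1-\varrho^2)\sum_{i=1}^da_i\otimes b_i.$$

LEMMA 8 *Let $M=\frac12B$ in the general case and $M=\frac14H$ in the potential case. Then $M$ and $h$ satisfy the hypotheses of Lemma 7, and $\mathcal T$ satisfies (14) for some subspace $V$ of dimension $d$. Moreover, $\|\mathcal Tx\|\ge\frac14\|h\|^{-5}$ whenever $x\perp e_N$.*

*Proof.* The required estimates are clear on the complement of the $e_k$, so we work in their span.

The matrix $H$ is tridiagonal, and $Hh=e_0$. Each $a_i\otimes b_i$ is upper triangular, because $\max I_i=\min I_i'$. The entries of $Bx$ are

$$(Bx)_k=\begin{cases}x_0&\text{if }k=0,\\-\varrho\,\delta_k(x)+(1-\varrho^2)\big(x-\langle b_i,x\rangle a_i\big)_k&\text{if }k\in I_i,\\\delta_k(x)&\text{otherwise.}\end{cases}\tag{15}$$

Hence $Bh=e_0$, and the hypotheses of Lemma 7 hold.

For each $k$ we have

$$x_{k-1}^2+x_k^2-2\varrho x_{k-1}x_k=\delta_k(x)^2+(1-\varrho^2)x_{k'}^2,$$

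where $k'\in\{k-1,k\}$ is the index with the larger value of $h$. Summation over $k$ gives

$$2\langle Bx,x\rangle=\langle Hx,x\rangle+x_N^2+(1-\varrho^2)\sum_i\Theta_i,\tag{16}$$

where

$$\Theta_i=\|x_{I_i}\|^2+\|x_{I_i'}\|^2-2\langle a_i,x\rangle\langle b_i,x\rangle\ \ge\ \big\|x_{I_i}-\langle b_i,x\rangle a_i\big\|^2.$$

Apply the inequality $(\varrho\alpha+(1-\varrho^2)\beta)^2\le\alpha^2+(1-\varrho^2)\beta^2$ to the middle line of (15), and compare with (16). This gives $\|Bx\|^2\le2\langle Bx,x\rangle$. Also, $0\preceq H\preceq4I$. In both cases, therefore,

$$\langle Mx,x\rangle\ge\|Mx\|^2,\qquad\langle Mx,x\rangle\ge\tfrac14\langle Hx,x\rangle.\tag{17}$$

Next, $\langle Mx,x\rangle\ge4\mu\|x\|^2$ holds on a subspace of codimension $d$:

- In the general case, take $x\perp b_1,\dots,b_d$. Then $\langle Bx,x\rangle\ge(1-\varrho)\|x\|^2=8\mu\|x\|^2$.
- In the potential case, take $x$ vanishing at the peaks. Every other coordinate occurs among the $\delta_k(x)$ at least once with coefficient $1$, and at most once with coefficient $-\varrho$. The triangle inequality gives $\sum_k\delta_k(x)^2\ge(1-\varrho)^2\|x\|^2=64\mu\|x\|^2$.

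So the symmetric part of $M$ is positive semidefinite and has at most $d$ eigenvalues below $4\mu$. Let $V$ be spanned by eigenvectors for its $d$ smallest eigenvalues. Together with (17), this proves (14).

Finally, $h_k\ge1$ implies $|y_k/h_k-y_{k-1}/h_{k-1}|\le|\delta_k(y)|$. Hence $|y_k/h_k|^2\le(N+1)\langle Hy,y\rangle$ for all $k$. Since $N+1\le\|h\|^2$, it follows that $\|y\|^2\le\|h\|^4\langle Hy,y\rangle$. By (17), $\|My\|\ge\frac14\|h\|^{-4}\|y\|$. For $y=x-h/\|h\|$ with $x\perp e_N$, we have $\|y\|\ge h_N/\|h\|=1/\|h\|$, which gives the last claim. ∎

THEOREM 3 *Under A4, in both the general and the potential case,*

$$N_{\rm bl}\ge\frac{d\kappa\Lambda}{160},\qquad N_{\rm inf}\ge\max\Big\{\frac{\kappa\Lambda}{32},\ \frac{d\Lambda}{16}\Big\}.$$

*Both bounds hold already for the problems satisfying A1–A3 with $\mathcal A=0$, and also for those with $\mathcal C=0$. The first bound holds already for affine operators.*

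*Proof.* By Lemma 6, it suffices to force $\|\mathcal T\hat x\|>\epsilon$.

*Blind methods.* Take $m=\lfloor\kappa\Lambda/160\rfloor$, which is at least $1$ by A4. Then

$$\|h\|^2\le\frac{2d\varrho^{-2m}}{1-\varrho^2}\le\frac{d\kappa}4e^{32m/\kappa}.$$

A blind method is not given $V$, so $V$ may depend on the vectors chosen in Lemma 7. By Lemmas 7 and 8, a method making at most $2md$ calls can be forced to return a point with

$$\|\mathcal T\hat x\|\ge8(d\kappa)^{-5/2}e^{-80m/\kappa}\ge8\epsilon.$$

It remains to note that $2md\ge d\kappa\Lambda/160$.

*Informed methods, the term $\kappa\Lambda$.* Apply Lemma 7 with $N=\lfloor\kappa\Lambda/32\rfloor$ and $h_k=\varrho^k$. Take $M=\frac12(I-\varrho S)$ in the general case and $M=\frac14(I-\varrho S)^*(I-\varrho S)$ in the potential case. These operators satisfy (14) with $I$ in place of $P$, and hence for every given $V$. After at most $N$ calls,

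$$\|\mathcal T\hat x\|\ge4\mu\varrho^N/\|h\|\ge4\kappa^{-5/2}e^{-16N/\kappa}\ge4\epsilon.$$

*Informed methods, the term $d\Lambda$.* Identify $V$ with $\mathbb R^d$, and take $\Psi(x)=\Psi_0(P_Vx)+\frac12\|Px\|^2$, where $\Psi_0$ is given by Lemma A.1 with $T=\lfloor\Lambda/8\rfloor\ge\Lambda/16$. The functional $\Psi$ is convex with 1-Lipschitz gradient, and $\nabla\Psi$ satisfies (14). By A4, after at most $Td$ calls,

$$\|\mathcal T\hat x\|\ge2^{-12}d^{-2}\,16^{-T}>\epsilon^{3/5}\epsilon^{2/5}=\epsilon.\qquad∎$$

Theorems 1–3 prove (2) and (3).

## Appendix

The construction below combines the cube argument of Nemirovski and Yudin (1983) with smoothing and offsets, as in Guzmán and Nemirovski (2015).

LEMMA A.1 *Let $T\ge1$ be an integer. Suppose that a deterministic method in $\mathbb R^d$ asks for at most $Td$ values and gradients and then returns $\hat x$. Then there is a convex function $\Psi_0$, with 1-Lipschitz gradient and a minimizer in the unit ball, for which*

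$$\|\nabla\Psi_0(\hat x)\|\ge2^{-12}d^{-2}16^{-T}.$$

*Proof.* For $s=0,\dots,T$, put

$$b_s=\frac{16^{-s}}{2\sqrt d},\qquad\lambda_s=32db_s,\qquad\theta=2^{-10}d^{-2}.$$

Let $c^0=0$. In phase $s$ we shall choose an ordering $j_1,\dots,j_d$ of the coordinates and a point $c^{s+1}$ with $c^{s+1}_j=c^s_j\pm b_s$ for all $j$. Define

$$\zeta_s(x)=\max_{1\le i\le d}\big\{|x_{j_i}-c^{s+1}_{j_i}|+o_i\big\},\qquad o_i=4\theta\lambda_s(d+1-i)\le b_s/8,$$

$$\pi_0(x)=\tfrac12\|x\|^2,\qquad\pi_{s+1}(x)=\pi_s(x)+\langle c^s-c^{s+1},x-c^{s+1}\rangle+\tfrac12\lambda_sb_s.$$

Thus $\pi_s$ equals $\frac12\|\cdot-c^s\|^2$ up to a constant. Let

$$\Xi=\max\{\pi_0+\lambda_0\zeta_0,\ \dots,\ \pi_T+\lambda_T\zeta_T,\ \pi_{T+1}\},\qquad\Psi_0(w)=\min_y\big\{\theta\,\Xi(y)+\tfrac12\|y-w\|^2\big\}.$$

The function $\Psi_0$ has a 1-Lipschitz gradient and is $\frac\theta2$-strongly convex.

Fix $s\le T$ and put $\Delta=\|x-c^{s+1}\|_\infty$. For $r>s$ we have $\|x-c^r\|_\infty\le\Delta+b_s/15$. The linear terms in $\pi_r-\pi_s$ therefore total at most $\frac{\lambda_s}{30}(\Delta+b_s)$ in modulus. The constant terms after the first total at most $\lambda_sb_s/510$. Moreover, $0\le\lambda_r\zeta_r(x)\le\frac{\lambda_s}{16}(\Delta+b_s)$. Hence every entry $\Pi$ of the maximum that comes after $\pi_s+\lambda_s\zeta_s$ satisfies

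$$\big|\Pi(x)-\pi_s(x)-\tfrac12\lambda_sb_s\big|\le\tfrac18\lambda_s(\Delta+b_s).\tag{A.1}$$

This has two consequences.

- Since $\zeta_s(x)\ge\Delta$, no later entry exceeds $\pi_s+\lambda_s\zeta_s$ at a point where $\zeta_s\ge b_s$.
- At $x=c^{T+1}$ we have $\Delta\le b_s/15$ and $\zeta_s(x)<b_s/4$ for every $s$, so $\Xi=\pi_{T+1}$ there. Thus $c^{T+1}$ minimizes $\Xi$ and $\Psi_0$, and $\|c^{T+1}\|<1$.

We may assume that exactly $Td$ queries are made, $d$ in each of the phases $0,\dots,T-1$. Let $w$ be the $i$-th query of phase $s$. Let $\zeta^+$ be the maximum of the first $i-1$ terms of $\zeta_s$ and of the functions $|x_j-c^s_j|+b_s+o_i$, where $j$ runs over the coordinates not yet used in this phase. Let $\Xi^+$ be the maximum of $\pi_s+\lambda_s\zeta^+$ and the entries from earlier phases. Let $y^+$ minimize $\theta\,\Xi^++\frac12\|\cdot-w\|^2$.

Choose as $j_i$ an unused coordinate maximizing $|y^+_j-c^s_j|$. Place $c^{s+1}_{j_i}$ on the side of $c^s_{j_i}$ opposite to $y^+_{j_i}$. Let $\zeta^-$ be the maximum of the first $i$ terms of $\zeta_s$, and define $\Xi^-$ and $y^-$ from it in the same way.

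The functions $\zeta^-\le\zeta^+$ are 1-Lipschitz and agree at $y^+$. Adding the strong convexity inequalities for the two minimizers gives

$$\|y^--y^+\|^2\le\theta\lambda_s(\zeta^+-\zeta^-)(y^-)\le2\theta\lambda_s\|y^--y^+\|.$$

So $(\zeta^+-\zeta^-)(y^-)\le4\theta\lambda_s$. With $o_{d+1}=0$, this means that

$$\zeta^-(y^-)\ge|y^-_j-c^s_j|+b_s+o_{i+1}$$

for every coordinate $j$ unused before this query. Whatever is chosen later, we therefore have $\zeta_s(y^-)=\zeta^-(y^-)\ge b_s$. By the first consequence of (A.1), $\Xi(y^-)=\Xi^-(y^-)$. Since $\Xi\ge\Xi^-$, the minimum defining $\Psi_0(w)$ is attained at $y^-$. The answer to the query is thus independent of later choices.

In phase $T$, take any ordering and place every coordinate of $c^{T+1}$ on the side opposite to $\hat x$. Then $\|\hat x-c^{T+1}\|\ge\frac12\,16^{-T}$, and the strong convexity of $\Psi_0$ gives the claim. ∎
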